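\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\rf}{\mathit{rank}}

\title{Multiple aspects in DLs, one for each inclusion:\\
A Short Soundness Proof for the Multipreference Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short soundness proof for the multipreference closure}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Giordano and Gliozzi defined a multipreference semantics for $\alc$ with
typicality, and stated that the rational closure and the multipreference
closure are sound for it. We give a short, self-contained proof of both
statements, provided that each typicality inclusion has its own preference
relation. This is exactly their semantics when the typicality inclusions have
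distinct right-hand sides. Both statements follow from one induction on sets of
violated inclusions. The proviso, which the original proofs use tacitly, cannot
be dropped: both statements can fail when two inclusions share a relation.
\end{abstract}

\section{Introduction}

Rational closure \cite{LM92,GGOP15} is a standard way of adding exceptions to
Description Logics (DLs). Its known drawback is that one exception blocks the
inheritance of unrelated properties. Suppose we know that:
\begin{quote}\em
Typical mammals live on land\\
Typical mammals nurse their young\\
Whales are mammals\\
Typical whales do not live on land
\end{quote}
Rational closure does not conclude that typical whales nurse their young.

To recover such conclusions, Giordano and Gliozzi \cite{GG18}, building on
\cite{Gli16}, introduced \emph{S-enriched models}, which have a preference
relation for each \emph{aspect} as well as a global one. They also introduced a
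syntactic construction, the \emph{multipreference closure} (MP-closure). Their
main result is that the MP-closure is sound for minimal canonical S-enriched
models \cite[Proposition~2]{GG18}. It rests on the same statement for the
rational closure \cite[Theorem~3]{GG18}. The difficulty is that the closures
measure specificity by syntactic ranks, while a model measures it by its own
global preference. The original proofs connect the two through an auxiliary
model of the rational closure and the representation theory of \cite{GGOP15}.

In this paper we dispense with both. Let $V_h(x)$ be the set of typicality
inclusions of rank at least $h$ violated by an element $x$. An induction of a
few lines shows that, in a minimal canonical model,
\[
V_h(x)\subsetneq V_h(y)\quad\mbox{implies}\quad x<y,
\]
and both soundness results are read off from this implication. The induction
needs two elementary lemmas, one on canonical models and one on minimal models.
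We prove both; the second supplies a step that \cite{GG18} asserts without
proof. No result from the literature is assumed.

One point of the statement needs care. We give each typicality inclusion
$\tip(C_i)\sqsubseteq A_i$ its own preference relation, and prove soundness for
every knowledge base under this convention. In \cite{GG18} the relations are
indexed by the concepts $A_i$. This is the same thing when the $A_i$ are
distinct, but otherwise several inclusions share a relation. Under that literal
reading \emph{both results are false in general}, as we show with three
inclusions. The original proofs use a property of the indexed relations that
holds under our convention and fails under sharing.

Section~\ref{sec:rc} treats the rational closure and canonical models, and
Section~\ref{sec:se} minimal S-enriched models. Section~\ref{sec:key} contains
the induction. Section~\ref{sec:mp} proves the soundness of the MP-closure and
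gives the counterexample. Sections~\ref{sec:rel} and~\ref{sec:con} discuss
earlier work and conclude.

\section{The Rational Closure and Canonical Models}\label{sec:rc}

We use the logic of \cite{GGOP15,GG18}. A \emph{concept} is always an $\alc$
concept, without the typicality operator $\tip$. Fix a finite knowledge base
$K=(\TB,\AB)$. The ABox $\AB$ consists of assertions $C(a)$ and $aRb$. The TBox
$\TB$ consists of \emph{strict inclusions} $C\sqsubseteq D$ between concepts
and of \emph{typicality inclusions}
\[
d_i:\quad \tip(C_i)\sqsubseteq A_i\qquad(i=1,\dots,n).
\]
For $S\subseteq\TB$, let $\widetilde S$ be the conjunction of the concepts
$\neg C_i\sqcup A_i$ with $d_i\in S$.

A \emph{preference relation} is an irreflexive, transitive, well-founded
relation $<$ which is modular: $x<y$ implies that $x<z$ or $z<y$, for every
$z$. The \emph{rank} of an element is its height in $<$, an ordinal in general.
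By modularity, $x<y$ if and only if $x$ has lower rank than $y$.

\begin{definition}[Ranked and canonical models]
A \emph{ranked interpretation} $\M=\langle\Delta,<,I\rangle$ is an $\alc$
interpretation $\langle\Delta,I\rangle$ with a preference relation on $\Delta$.
The \emph{typical} instances of $C$ form the set $(\tip(C))^I=\min_<(C^I)$. It
is a \emph{ranked model} of $K$ if it satisfies all the inclusions and
assertions of $K$. Such a model is \emph{canonical} if it has an instance of
every concept that has an instance in some ranked model of $K$.
\end{definition}

We write $\models$ for entailment over ranked models, $k_\M(x)$ for the rank of
$x$, and $k_\M(C)$ for the least rank of an instance of $C$, if there is one.
An element $x$ \emph{violates} $d_i$ if $x\in(C_i\sqcap\neg A_i)^I$, and $V(x)$
is the set of typicality inclusions it violates. By the definition of $\tip$,
\begin{equation}\label{eq:V}
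\mbox{$\M$ satisfies $d_i$ iff every violator of $d_i$ has an instance of $C_i$
below it.}\tag{V}
\end{equation}

\begin{definition}[Rational closure]
A concept $C$ is \emph{exceptional} for a TBox $E$ if
$E\models\tip(\top)\sqsubseteq\neg C$. Let $E_0=\TB$, and let $E_{h+1}$ consist
of the strict inclusions of $\TB$ and of those $d_i\in E_h$ such that $C_i$ is
exceptional for $E_h$. Let $\rf(C)$ be the least $h\in\mathbb N$ such that $C$
is not exceptional for $E_h$, or $\infty$ if there is none.

The \emph{rational closure} consists of the strict inclusions entailed by $K$
and of the inclusions $\tip(B)\sqsubseteq D$ such that
$\rf(B)<\rf(B\sqcap\neg D)$ or $\rf(B)=\infty$.
\end{definition}

The rank of $d_i$ is $\rf(C_i)$, so that $d_i\in E_h$ if and only if its rank
is at least $h$. We put
\[
V_h(x)=V(x)\cap E_h .
\]
Exceptionality can be tested in any one canonical model, whatever its order.

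\begin{lemma}\label{lem:can}
Let $\M$ be a canonical ranked model of $K$. A concept $C$ is not exceptional
for $E_h$ if and only if $V_h(x)=\emptyset$ for some $x\in C^I$.
\end{lemma}

\begin{proof}
(If) Move $x$ to a new level below all other elements. As $x$ violates nothing
in $E_h$, the result satisfies $E_h$ by \eqref{eq:V}. In it, $x$ is an instance
of $C$ of rank $0$.

(Only if) We use induction on $h$. Take a ranked model $\N$ of $E_h$ with an
instance of $C$ of rank $0$. By \eqref{eq:V}, this is an instance of
$C\sqcap\widetilde{E_h}$. Form the disjoint union of $\M$ and $\N$, placing all
of $\M$ below all of $\N$ and interpreting individual names as in $\M$. Every
element satisfies the same concepts as before, so the ABox and the strict
inclusions hold. Each $d_i\in E_h$ holds in both parts, hence in the union by
\eqref{eq:V}. If $d_i\notin E_h$, then $\rf(C_i)<h$, so $C_i$ has an instance
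in $\M$ by the inductive hypothesis. Its typical instances in the union are
then those in $\M$, and $d_i$ holds again. Thus the union is a model of $K$.
Since $\M$ is canonical, $C\sqcap\widetilde{E_h}$ has an instance in $\M$.
\qed
\end{proof}

\section{S-enriched Semantics}\label{sec:se}

The following are Definitions 7 and 9--11 of \cite{GG18}, with one relation
$<_i$ for each inclusion $d_i$. This convention is in force everywhere except
in Section~\ref{sec:shared}. If the $A_i$ are pairwise distinct, $<_i$ is just
the relation called $<_{A_i}$ in \cite{GG18}.

\begin{definition}[S-enriched models]
An \emph{S-enriched model} of $K$ is a structure
$\M=\langle\Delta,<_1,\dots,<_n,<,I\rangle$, where $\langle\Delta,I\rangle$ is
an $\alc$ interpretation satisfying $\AB$, the \emph{indexed} relations $<_i$
and the \emph{global} relation $<$ are preference relations on $\Delta$, and:
\begin{itemize}
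\item[(a)] if $x<_iy$ for some $i$, and $y<_jx$ for no $j$, then $x<y$;
\item[(1)] the strict inclusions of $\TB$ hold;
\item[(2)] $\min_<(C_i^I)\subseteq A_i^I$ for all $i$;
\item[(3)] $\min_{<_i}(C_i^I)\subseteq A_i^I$ for all $i$;
\item[(4)] $x<y$ whenever both of the following hold:
 \begin{itemize}
 \item for some $i$, $x<_iy$ and $y\in C_i^I$;
 \item for each $j$ with $y<_jx$ and $x\in C_j^I$, there is $l$ with $x<_ly$,
 $y\in C_l^I$ and $k_\M(C_j)<k_\M(C_l)$.
 \end{itemize}
\end{itemize}
Typicality and $k_\M$ refer to the global relation.
\end{definition}

\begin{definition}[Minimal canonical S-enriched models]
Let $\M,\M'$ be S-enriched models of $K$ with the same $\Delta$ and $I$, and
let $k_{\M,i}$ denote rank with respect to $<_i$. Write
$\M'\prec_{\mathit{Asp}}\M$ if $k_{\M',i}(x)\le k_{\M,i}(x)$ for all $i$ and
$x$, with at least one strict inequality. Define $\prec_{\mathit{glob}}$ in the
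same way from the global ranks. Then $\M'$ is \emph{preferred} to $\M$ if
either $\M'\prec_{\mathit{Asp}}\M$, or $\M\not\prec_{\mathit{Asp}}\M'$ and
$\M'\prec_{\mathit{glob}}\M$.

The model $\M$ is \emph{minimal} if no model is preferred to it. It is
\emph{canonical} if it has an instance of every concept that has an instance in
some S-enriched model of $K$.
\end{definition}

Any ranked model of $K$ becomes an S-enriched model when every $<_i$ is taken
to be $<$. Hence the ranked model $\langle\Delta,<,I\rangle$ underlying a
canonical S-enriched model is canonical, and Lemma~\ref{lem:can} applies to it.

The simplest choice of indexed relations separates violators from
non-violators:
\begin{equation}\label{eq:I}
x<_iy\quad\mbox{iff}\quad d_i\in V(y)\setminus V(x).\tag{I}
\end{equation}
For these relations condition (4) takes the following form, of which (a) is the
special case $V(x)\subsetneq V(y)$:
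\begin{quote}
$(4')$ If $V(y)\setminus V(x)\neq\emptyset$, and for each
$d_j\in V(x)\setminus V(y)$ there is $d_l\in V(y)\setminus V(x)$ with
$k_\M(C_j)<k_\M(C_l)$, then $x<y$.
\end{quote}
Minimality forces this choice, provided that some global relation goes with it.
That needs an argument, because the premise of $(4')$ depends on the global
relation itself.

\begin{lemma}\label{lem:min}
Every minimal S-enriched model $\M$ of $K$ satisfies \eqref{eq:I}, and hence
$(4')$.
\end{lemma}

\begin{proof}
Give a positive integer weight $w_i$ to each $d_i$ with $C_i^I\ne\emptyset$;
the other inclusions have no violators. Define the costs
$c(x)=\sum_{d_i\in V(x)}w_i$ and $c_i=\min\{c(x):x\in C_i^I\}$, and consider
the constraints
\[
w_i\ \ge\ (n+1)^{c_i}.
\]
They have a solution. Indeed, by \eqref{eq:V}, a typical instance $t_i$ of
$C_i$ in $\M$ violates only inclusions $d_j$ with $k_\M(C_j)<k_\M(C_i)$, so we
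can set $w_i=(n+1)^{c(t_i)}$ in order of increasing $k_\M(C_i)$. Now choose a
solution of least total weight. Lowering a weight raises no cost, so in this
solution $w_i=(n+1)^{c_i}$ for every weighted inclusion.

Let $\M^*$ have the same $\Delta$ and $I$ as $\M$, the indexed relations
\eqref{eq:I}, and the global relation $c(x)<c(y)$. The ABox and (1) still hold.
Condition (2) holds because a violator of $d_i$ has cost at least $w_i>c_i$.
Condition (3) holds because $t_i$ does not violate $d_i$, and so precedes all
its violators in the $i$th relation. Finally, suppose that $x,y$ satisfy the
premise of $(4')$ in $\M^*$, and let $w$ be the largest weight in
$V(y)\setminus V(x)$. Each $d_j\in V(x)\setminus V(y)$ has $c_j<c_l$ for some
$d_l\in V(y)\setminus V(x)$, so $w_j\le w/(n+1)$. Therefore
$c(y)-c(x)\ge w-nw/(n+1)>0$. This proves (4) and (a), and $\M^*$ is an
S-enriched model of $K$.

The rank $k_{\M^*,i}$ is $1$ on the violators of $d_i$ and $0$ elsewhere. By
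(3), $k_{\M,i}$ is at least $1$ on these violators. Thus
$k_{\M^*,i}\le k_{\M,i}$ for all $i$, and minimality of $\M$ gives equality.
So $\M$ and $\M^*$ have the same indexed relations.
\qed
\end{proof}

\section{Violated Inclusions and the Relation with Rational Closure}
\label{sec:key}

We can now prove the implication announced in the introduction.

\begin{lemma}\label{lem:key}
In a minimal canonical S-enriched model $\M$ of $K$, if
$V_h(x)\subsetneq V_h(y)$ for some $h\in\mathbb N$, then $x<y$.
\end{lemma}

\begin{proof}
We use induction on $h$. Fix $d_l\in V_h(y)\setminus V_h(x)$, so that
$d_l\in V(y)\setminus V(x)$. By $(4')$, it suffices to show that
$k_\M(C_j)<k_\M(C_l)$ for every $d_j\in V(x)\setminus V(y)$.

Such a $d_j$ is not in $E_h$, so its rank $r$ satisfies $r<h\le\rf(C_l)$. (In
particular, there is no such $d_j$ when $h=0$.) By Lemma~\ref{lem:can}, some
$u\in C_j^I$ has $V_r(u)=\emptyset$, whereas every $v\in C_l^I$ has
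$V_r(v)\neq\emptyset$. By the inductive hypothesis, $u<v$ for all
$v\in C_l^I$. Hence $k_\M(C_j)<k_\M(C_l)$.
\qed
\end{proof}

In such a model it follows that
\begin{equation}\label{eq:T}
\mbox{if $\rf(B)=m<\infty$ and $x\in\min\nolimits_<(B^I)$, then
$V_m(x)=\emptyset$.}\tag{T}
\end{equation}
Indeed, Lemma~\ref{lem:can} gives $u\in B^I$ with $V_m(u)=\emptyset$, and
$V_m(x)\neq\emptyset$ would imply $u<x$.

\begin{theorem}\label{thm:rc}
With one indexed relation for each typicality inclusion, every inclusion in the
rational closure of $K$ holds in all minimal canonical S-enriched models of
$K$.
\end{theorem}

\begin{proof}
Fix such a model. It is a ranked model of $K$, so the strict inclusions
entailed by $K$ hold. Suppose that $m=\rf(B)<\rf(B\sqcap\neg D)$ and that $x$
is a typical instance of $B$. Then $V_m(x)=\emptyset$ by \eqref{eq:T}. As
$B\sqcap\neg D$ is exceptional for $E_m$, Lemma~\ref{lem:can} gives $x\in D^I$.

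It remains to see that concepts of infinite rank are empty. Otherwise, let $x$
be $<$-minimal among all their instances. By \eqref{eq:V}, every inclusion
violated by $x$ has finite rank, so $V_h(x)=\emptyset$ for large $h$. By
Lemma~\ref{lem:can}, every concept containing $x$ then has finite rank, a
contradiction.
\qed
\end{proof}

\section{The Multipreference Closure}\label{sec:mp}

For a set $S$ of typicality inclusions of $\TB$ and $h\in\mathbb N$, let $S_h$
be the set of its members of rank $h$. Write $S'\prec S$ if there is $h$ such
that $S_h\subsetneq S'_h$ and $S_r=S'_r$ for all finite $r>h$.

\begin{definition}[MP-closure \cite{GG18}]
Let $\rf(B)=m<\infty$. A set $S$ of typicality inclusions of $\TB$ is
\emph{compatible} with $B$ if
$E_m\not\models\tip(\top)\sqcap\widetilde S\sqsubseteq\neg B$. It is
\emph{maximal} if, in addition, no $S'\prec S$ is compatible with $B$. The
inclusion $\tip(B)\sqsubseteq D$ \emph{follows from the MP-closure} if
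\[
E_m\models\tip(\top)\sqcap\widetilde S\sqsubseteq\neg B\sqcup D
\]
for every maximal set $S$ compatible with $B$.
\end{definition}

In other words, compatibility says that $B\sqcap\widetilde S$ is not
exceptional for $E_m$, and the displayed entailment says that
$B\sqcap\widetilde S\sqcap\neg D$ is exceptional for $E_m$. Queries with
$\rf(B)=\infty$ may all be accepted as well, by Theorem~\ref{thm:rc}.

\begin{theorem}\label{thm:mp}
With one indexed relation for each typicality inclusion, if
$\tip(B)\sqsubseteq D$ follows from the MP-closure of $K$, then it holds in all
minimal canonical S-enriched models of $K$.
\end{theorem}

\begin{proof}
Let $m=\rf(B)$, let $x$ be a typical instance of $B$ in such a model, and let
$S=\{d_1,\dots,d_n\}\setminus V(x)$. Then $x\in(B\sqcap\widetilde S)^I$, and
$V_m(x)=\emptyset$ by \eqref{eq:T}. By Lemma~\ref{lem:can}, $S$ is compatible
with $B$.

Suppose that some $S'\prec S$ is compatible with $B$, and let $h$ witness
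$S'\prec S$. Lemma~\ref{lem:can} gives $z\in(B\sqcap\widetilde{S'})^I$ with
$V_m(z)=\emptyset$. A member of $V_h(z)$ therefore has finite rank at least $h$
and lies outside $S'$. So it lies outside $S$, and belongs to $V_h(x)$.
Moreover, a member of $S'_h\setminus S_h$ is violated by $x$ and not by $z$.
Thus $V_h(z)\subsetneq V_h(x)$, and Lemma~\ref{lem:key} gives $z<x$, against
the typicality of $x$.

Hence $S$ is maximal, and by hypothesis $B\sqcap\widetilde S\sqcap\neg D$ is
exceptional for $E_m$. Since $V_m(x)=\emptyset$, Lemma~\ref{lem:can} gives
$x\in D^I$.
\qed
\end{proof}

\subsection{Inclusions Sharing an Aspect}\label{sec:shared}

Suppose now that the relations are indexed by concepts, as in the wording of
\cite{GG18}. This amounts to admitting only models in which $<_i$ and $<_j$
coincide whenever $A_i=A_j$. Theorems~\ref{thm:rc} and~\ref{thm:mp} apply
unchanged if the $A_i$ are distinct expressions. This can always be arranged by
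adding conjuncts $\top$ to the $A_i$, which affects neither closure. Without
it, both conclusions can fail.

\begin{example}
Let $P,A,Q$ be concept names, let $\AB=\emptyset$, and let $\TB$ consist of
\[
d_1:\tip(\top)\sqsubseteq P,\qquad d_2:\tip(\top)\sqsubseteq A,\qquad
d_3:\tip(\neg P\sqcap Q)\sqsubseteq A .
\]
Then $E_1=\{d_3\}$ and $E_2=\emptyset$. The concept $B=\neg P\sqcap\neg A$ has
rank $1$, while $B\sqcap Q$ has rank $2$. The only maximal set compatible with
$B$ is $\{d_3\}$. Hence both closures yield $\tip(B)\sqsubseteq\neg Q$.

Take an interpretation in which every satisfiable concept has an instance, for
example a disjoint union of models of these concepts. For $X\in\{P,A\}$, let
$x<_Xy$ if $x\in X^I$ and $y\notin X^I$. Let the global rank of $x$ be the
number of concepts among $P,A$ to which $x$ does not belong. Call this
structure $\M$.

Conditions (a) and (1) are immediate. Conditions (2) and (3) hold because
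$P\sqcap A$ and $\neg P\sqcap Q\sqcap A$ have instances. Suppose that $x,y$
satisfy the premise of (4). If no indexed relation prefers $y$ to $x$, then
$x<y$ by (a). Otherwise each of $x,y$ belongs to exactly one of $P,A$, and
$y<_jx$ for some $j\in\{1,2\}$. As $C_j=\top$, the premise supplies $l$ with
$x<_ly$, $y\in C_l^I$ and $k_\M(C_l)>0$. This forces $l=3$, so $y$ belongs to
neither $A$ nor $P$, a contradiction. Thus $\M$ is a canonical S-enriched
model.

It is also minimal. By (3) for $d_1$ and $d_2$, its indexed ranks are pointwise
the least possible, so a preferred model would have the same indexed relations.
But then (a) forces global ranks at least as large as those of $\M$.

All instances of $B$ have rank $2$ in $\M$, so all are typical, and some of
them belong to $Q$. Therefore $\M$ falsifies $\tip(B)\sqsubseteq\neg Q$.
\hfill$\square$
\end{example}

The step of \cite{GG18} that fails here is the inference of $x<_{A_i}y$ from
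the fact that $y$ violates $d_i$ and $x$ does not. With a shared relation, $x$
may violate another inclusion with the same right-hand side.

\section{Related Work}\label{sec:rel}

The closest work is \cite{GG18}, to which the definitions of the semantics and
of the MP-closure, and the two soundness statements, are due. Its proof lowers
the ranks of the given model to obtain a minimal canonical ranked model, and
invokes the characterization of rational closure in \cite{GGOP15}. An
induction, already sketched in \cite{Gli16}, compares the two orders. For the
MP-closure, the lower levels of the second model are then collapsed, using a
further result of \cite{GGOP15}, and (4) is applied in a separate argument.

Lemma~\ref{lem:key} descends from that induction, and the choice of $S$ in
Theorem~\ref{thm:mp} is taken from \cite{GG18}. The simplification comes from
changing the inductive statement to one about strict inclusion of the sets
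$V_h$. This covers both uses of (4) at once and mentions only one order. The
existence and the properties of minimal ranked models are then replaced by
Lemma~\ref{lem:can}. The two-level form of the indexed relations is needed in
both proofs; it is asserted after Definition~10 of \cite{GG18} and proved here
in Lemma~\ref{lem:min}.

Giordano and Gliozzi later characterized the MP-closure by bi-preference
models, which contain the order of the rational closure as a component
\cite{GG18b}. In \cite{GG21} they reconstructed it for propositional logic,
again starting from the models of rational closure, and related it to the
multipreference semantics through the fixed points of an operator. The relation
``$V_h(x)\subsetneq V_h(y)$ for some $h$'' is a reformulation of the order of
System~W \cite{KB22}, whose connection with the MP-closure is due to Haldimann
and Beierle \cite{HB22}. Casini, Haldimann and Meyer extend System~W to DLs
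\cite{CHM25}. In System~W the order is defined from the syntactic ranks,
whereas here the task is to show that the global preference of a model contains
it.

The tools in the two preliminary lemmas are familiar. Lemma~\ref{lem:can} is a
DL form of the materialization test for exceptionality \cite{LM92} and of
Pearl's tolerance test \cite{Pearl90}. Disjoint unions are a standard device in
preferential DLs; see \cite{Britz21}. Ranking elements by the total weight of
the defaults they violate, with weights constrained by the resulting ranks, is
the idea of the maximum entropy rankings of \cite{GMP93} and of
c-representations \cite{KI01}. In Lemma~\ref{lem:min} we make the constraints
exponential in order to obtain (4).

\section{Conclusions}\label{sec:con}

When each typicality inclusion has its own preference relation, the soundness
of the rational closure and of the MP-closure follows from a single comparison
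of sets of violated inclusions. The proof covers arbitrary $\alc$ concepts,
ABoxes, infinite domains and inclusions of infinite rank. It uses minimality
only for the indexed relations, so both theorems hold even if the global
relation is not minimized. When inclusions with the same right-hand side must
share a relation, neither closure is sound in general.

\begin{thebibliography}{99}

\bibitem{Britz21}
K.~Britz, G.~Casini, T.~Meyer, K.~Moodley, U.~Sattler, and I.~Varzinczak.
Principles of KLM-style defeasible description logics.
\emph{ACM Transactions on Computational Logic}, 22(1), 2021.

\bibitem{CHM25}
G.~Casini, J.~Haldimann, and T.~Meyer.
Reasoning in defeasible description logics with System~W and lexicographic
inference. In \emph{Proc.\ KR 2025}, 2025.

\bibitem{GG18}
L.~Giordano and V.~Gliozzi.
Reasoning about multiple aspects in DLs: Semantics and closure construction.
arXiv:1801.07161, 2018.

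\bibitem{GG18b}
L.~Giordano and V.~Gliozzi.
Reasoning about exceptions in ontologies: from the lexicographic closure to the
skeptical closure. arXiv:1807.02879, 2018.

\bibitem{GG21}
L.~Giordano and V.~Gliozzi.
A reconstruction of multipreference closure.
\emph{Artificial Intelligence}, 290, 2021. arXiv:1905.03855.

\bibitem{GGOP15}
L.~Giordano, V.~Gliozzi, N.~Olivetti, and G.~L. Pozzato.
Semantic characterization of rational closure: From propositional logic to
description logics. \emph{Artificial Intelligence}, 226:1--33, 2015.

\bibitem{Gli16}
V.~Gliozzi.
A strengthening of rational closure in DLs: reasoning about multiple aspects.
arXiv:1604.00301, 2016.

\bibitem{GMP93}
M.~Goldszmidt, P.~Morris, and J.~Pearl.
A maximum entropy approach to nonmonotonic reasoning.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
15(3):220--232, 1993.

\bibitem{HB22}
J.~Haldimann and C.~Beierle.
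Characterizing multipreference closure with System~W.
In \emph{Proc.\ SUM 2022}. Springer, 2022.

\bibitem{KI01}
G.~Kern-Isberner.
\emph{Conditionals in Nonmonotonic Reasoning and Belief Revision}.
LNCS 2087. Springer, 2001.

\bibitem{KB22}
C.~Komo and C.~Beierle.
Nonmonotonic reasoning from conditional knowledge bases with System~W.
\emph{Annals of Mathematics and Artificial Intelligence}, 90(1):107--144, 2022.

\bibitem{LM92}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
\emph{Artificial Intelligence}, 55(1):1--60, 1992.

\bibitem{Pearl90}
J.~Pearl.
System~Z: A natural ordering of defaults with tractable applications to
nonmonotonic reasoning. In \emph{Proc.\ TARK 1990}, pages 121--135, 1990.

\end{thebibliography}
\end{document}
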